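# The Stretch of the R₁ Resistance Distance on Large Homogeneous Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The $R_1$ distance of Nguyen and Mamitsuka is the mean length of the routes that an electrical flow takes between two nodes. It is never smaller than the shortest path distance, and equals it on trees. We ask on which graphs the two distances stay within a constant factor, and answer this for finite vertex-transitive graphs of bounded degree. If such a graph has $n$ nodes and diameter $D$, the largest ratio of the two distances is at least of order $\log\log(n/D)$ and at most of order $\log(n/D)$. Both orders occur. The ratio is therefore bounded exactly when the diameter is linear in $n$. The lower bound also holds for every embedding of the earth mover's distance into $L^1$. On an infinite Cayley graph, $R_1$ is finite for all pairs only if the group is virtually free.

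## 1 Introduction

Resistance distance (Klein and Randić, 1993) takes all paths between two nodes into account and is easy to compute from the graph Laplacian. On large geometric graphs, however, it degenerates to a function of the two degrees (von Luxburg et al., 2014). Nguyen and Mamitsuka (2016) proposed to keep the electrical flow but to measure it in a $p$-norm. Their $R_p$ distances embed the graph into $L^p$, and for $p=1$ the global part of the distance dominates the local part.

The case $p=1$ has a geometric meaning. An electrical flow is a mixture of paths, and $R_1$ is their mean length. Nguyen and Mamitsuka accordingly describe it as the shortest path distance plus an excess due to longer routes. The excess vanishes on trees, and at most doubles the distance on cycles. This suggests the *stretch problem*: on which large graphs is $R_1$ just the shortest path distance, up to a constant factor?

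Upper bounds come from the localization of electrical flows. On every graph, the mean of $R_1$ over adjacent pairs is $O(\log n)$ (Schild et al., 2018; Gurel-Gurevich et al., 2026). This order is attained on expanders and grids, but these examples do not say which graphs avoid a large excess.

We solve the problem for vertex-transitive graphs of bounded degree. These graphs have no variation in local density, so the answer reflects their shape alone. We show that (1) on finite graphs, *the stretch is bounded if and only if $n/D$ is bounded*, with sharp estimates in both directions, (2) *no other linear choice of flows* avoids the lower bound, and (3) on infinite graphs, *finiteness of $R_1$ already forces the graph to resemble a tree*. For the lower bound, we show that each scale at which the graph branches adds a constant to the stretch. The graph can stop branching only by becoming one-dimensional.

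Section 2 fixes the terminology. Section 3 states the results and compares them with earlier work. Section 4 gives examples showing that they are sharp, and Section 5 concludes. The longer proofs are in the supplementary material after the references.

## 2 Problem Setting and Terminology

### 2.1 Distances on Vertex-Transitive Graphs

**Graph.** $G=(X,E)$ is a connected simple graph with unit resistances. Unless stated otherwise it is finite, with $n\ge2$ nodes, $m$ edges and diameter $D$. It is *vertex-transitive* if its automorphisms act transitively on $X$.

- $d(x,y)$: the shortest path distance. A shortest path is called a *geodesic*.
- $B(x,r)$: the closed ball of radius $r$.
- $\Delta$ and $V(r)$: the degree and the size of $B(x,r)$ in a vertex-transitive graph.
- $\partial A$: the set of edges with exactly one end in $A\subseteq X$.

Logarithms are natural. The letters $c,C$ denote positive absolute constants, which may change from line to line.

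**Flow on Graph.** Each edge $e$ is oriented arbitrarily from $e^-$ to $e^+$. A *demand* is a vector $\mu\in\mathbb R^X$ with sum zero. We write $\mu(u)=\sum_x\mu(x)u(x)$ and $\mu(A)=\mu(1_A)$.

- $b_e=\delta_{e^-}-\delta_{e^+}$ and $\nabla u(e)=u(e^-)-u(e^+)$.
- $L=\nabla^T\nabla$: the Laplacian, with pseudo-inverse $L^+$.
- $I_2(\mu)=\nabla L^+\mu$: the electrical flow for the demand $\mu$.
- $\Pi=\nabla L^+\nabla^T$: the transfer current matrix, an orthogonal projection.
- $\|\mu\|_{TC}=\max\{\mu(\phi):\|\nabla\phi\|_\infty\le1\}$: the transportation cost, which is also the least $\ell^1$ norm of a flow meeting $\mu$. For a difference of two probability vectors, it is their *earth mover's distance*.

The distance of Nguyen and Mamitsuka is

$$R_1(s,t)=\|I_2(\delta_s-\delta_t)\|_1 .$$

For the two ends of an edge we write $R_1(e)=\sum_f|\Pi_{ef}|$.

### 2.2 The Stretch Problem

Since $\mu(\phi)=\langle I_2(\mu),\nabla\phi\rangle$, we have

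$$\|I_2(\mu)\|_1\ge\|\mu\|_{TC},\qquad\text{and in particular } R_1\ge d. \tag{1}$$

The *stretch* of $G$ is

$$\operatorname{str}(G)=\max_{s\ne t}\frac{R_1(s,t)}{d(s,t)}=\max_{e\in E}R_1(e),$$

where the second equality is the triangle inequality. As $\Pi$ is symmetric, this is also the competitive ratio of electrical routing for congestion (Kelner and Maymounkov, 2011). The problem is to decide when it stays bounded as the graph grows.

## 3 Stretch of the R₁ Distance

### 3.1 Definition

We use two measures of how far a graph is from being one-dimensional.

**Definition 3.1.** *(Width).* $W=n/D$.

**Definition 3.2.** *(Branching depth).* A *fork of size $h$* consists of a centre and three nodes at distance exactly $h$ from it, with pairwise distances at least $h$. The branching depth $J$ is the least integer $j\ge0$ for which $G$ has no fork of size $3^j$.

We also compare the electrical flow with all other linear maps that satisfy (1).

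**Definition 3.3.** *(Optimal stretch).* A linear map $T$ from demands to a finite-dimensional $\ell^1$ space is *admissible* if $\|T\mu\|_1\ge\|\mu\|_{TC}$ for all $\mu$. We set

$$\operatorname{str}^*(G)=\inf_{T\text{ admissible}}\ \max_{e\in E}\|Tb_e\|_1 .$$

### 3.2 Bounding the Stretch by the Width

In a long thin ring, the current across an edge either closes up nearby or travels around the ring. The second route is long but carries little current. In a wide graph, the current spreads at many scales, and their contributions add up.

**Theorem 3.4.** *For vertex-transitive graphs of degree $\Delta$ and width $W$, the following statements hold.*

1. *$\operatorname{str}(G)\ge\operatorname{str}^*(G)\ge c_\Delta\log\log(3W)$, where $c_\Delta>0$ depends only on $\Delta$.*
2. *$\operatorname{str}(G)\le C\Delta\log(3W)$, and the mean of $R_1(e)$ over the edges is at most $C\log(3W)$.*
3. *Each bound is attained, up to a constant factor, by a family of 4-regular graphs with $W\to\infty$.*

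Statement 1 is derived in Section 3.3. Statement 2 is proved in Supplement C, and statement 3 in Section 4.

**Corollary 3.5.** *On a family of vertex-transitive graphs of bounded degree, $R_1\le Kd$ holds with one constant $K$ if and only if $n/D$ is bounded.*

Neither hypothesis can be dropped. Binary trees and complete graphs have unbounded width and stretch less than 2.

### 3.3 L¹ Space Embedding of Graphs

The lower bound comes from the following more precise result.

**Theorem 3.6.** *Let $G$ be vertex-transitive, with branching depth $J$ and $q\le\Delta$ orbits of edges. Every admissible $T$ satisfies*

$$\max_e\|Tb_e\|_1\ge\frac{cJ}{\log(2q)},\qquad \frac1m\sum_e\|Tb_e\|_1\ge\frac{cJ}{\Delta\log(2q)} .$$

**Lemma 3.7.** *Every vertex-transitive graph satisfies $(4/3)^J\le W\le4V(100\cdot3^J)$.*

These are proved in Supplements B and A, respectively.

*Proof of statement 1 of Theorem 3.4.* The electrical flow is admissible by (1). Since $V(r)\le(\Delta+1)^r$, Lemma 3.7 gives $\log\log(3W)\le J\log3+C_\Delta$. Combine this with Theorem 3.6 and the trivial bound $\|Tb_e\|_1\ge1$. □

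**Corollary 3.8.** *On a vertex-transitive graph, each of the following is at least $c_\Delta(J+1)$, and hence at least $c'_\Delta\log\log(3W)$:*

1. *the distortion of any bi-Lipschitz embedding of the earth mover's distance into $L^1$;*
2. *for any spanning tree, the mean tree distance between the ends of an edge of $G$.*

*Proof.* On a finite metric space, the least $L^1$ distortion of the earth mover's distance equals the infimal distortion of linear maps from demands into finite-dimensional $\ell^1$ spaces (Naor and Schechtman, 2007; Gartland et al., 2026a, Theorem 5.1). This infimum is $\operatorname{str}^*(G)$. For the second statement, routing along a fixed spanning tree is an admissible map. □

### 3.4 Infinite Graphs

On an infinite, connected, locally finite graph, the electrical flows of any exhaustion by finite connected subgraphs converge to the *free current* (Lyons and Peres, 2016, Chapter 9). We define $R_1(s,t)\in[0,\infty]$ as its $\ell^1$ norm. A graph is *quasi-transitive* if its nodes form finitely many orbits.

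**Theorem 3.9.** *If $G$ is infinite and quasi-transitive, and $R_1(s,t)<\infty$ for all $s,t$, then $G$ is quasi-isometric to a tree.*

The proof, in Supplement D, uses the level sets of the coordinates in the embedding of Nguyen and Mamitsuka. On every other infinite quasi-transitive graph, Fatou's lemma gives a fixed pair of adjacent nodes whose $R_1$ distance diverges along every exhaustion.

**Corollary 3.10.** *A finitely generated group acts properly and cocompactly on a connected, locally finite graph with finite $R_1$ if and only if it is virtually free.*

*Proof.* The group is quasi-isometric to any graph on which it so acts. Being quasi-isometric to a tree, being virtually free, and acting properly and cocompactly on a locally finite tree are equivalent (see Antolín, 2011). On a tree, $R_1=d$. □

### 3.5 Comparison with Earlier Bounds

The previous upper bound for vertex-transitive graphs is $\operatorname{str}(G)\le2\Delta\log n$, which follows from Gurel-Gurevich et al. (2026). Theorem 3.4 replaces $n$ by $n/D$. Its proof uses their theorem at short range and an energy decay argument of Saint-Venant type (Toupin, 1965) at long range. Goranci et al. (2026) obtain an $O(\log n)$ competitive ratio on arbitrary graphs by changing the resistances. Here the resistances are fixed.

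Sharp lower bounds for the earth mover's distance were known for particular families. These include cubes (Khot and Naor, 2006), planar grids (Gartland and Ostrovskii, 2026) and grids of higher dimension (Gartland et al., 2026a). Gartland et al. (2026b) give qualitative obstructions in connection with Property A. Theorem 3.6 covers every finite vertex-transitive graph. It has the sharp order on tori of each fixed dimension, though it does not recover the dependence on the dimension.

The scheme of Supplement B, a multiscale Sobolev inequality for random signed measures, is taken from the two papers on grids. The random sign argument there needs dimension at least three, and the planar argument uses planar topology. Our addition is to pair each random charge with an opposite charge along a geodesic. This gives enough cancellation as soon as balls grow faster than linearly. We also use the isoperimetric argument of Coulhon and Saloff-Coste (1993). Forks and their effect on volume are a variant of the 3-carets of Benjamini et al. (2017).

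## 4 Examples

### 4.1 Tori

A Cayley graph of a finite abelian group has $V(r)\le(2r+1)^\Delta$. Lemma 3.7 then gives $J+1\ge c_\Delta\log(3W)$. So, for fixed degree, its stretch has order exactly $\log(3W)$.

For example, the torus $\mathbb Z_N\times\mathbb Z_{N'}$ with $3\le N\le N'$ has stretch of order $\log N$, however large $N'$ is. This attains the upper bound of Theorem 3.4.

### 4.2 Butterflies

For $N\ge3$, the wrapped butterfly has nodes $(\eta,i)\in\{0,1\}^{\mathbb Z_N}\times\mathbb Z_N$. The nodes $(\eta,i)$ and $(\eta',i+1)$ are adjacent when $\eta$ and $\eta'$ agree outside bit $i$. This graph is 4-regular and vertex-transitive, with $n=N2^N$ and $N\le D\le2N$. Thus $\log\log(3W)$ has order $\log N$.

**Theorem 4.1.** *The wrapped butterfly has stretch at most $12\log(N+1)+1$.*

The proof is in Supplement E. Butterflies therefore attain the lower bound of Theorem 3.4, and their stretch is $\Theta(\log\log n)$.

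### 4.3 A Tree-Like Graph with Infinite R₁

The converse of Theorem 3.9 is false. Colour the edges of the 6-regular tree by the six pairs in $\{1,2,3,4\}$, using each colour once at each node. Replace each node by a *cell* of four terminals, with every two terminals joined by a path of length 8. For a tree edge of colour $\{i,j\}$, join the two terminals numbered $i$ by an edge, and likewise for $j$. The resulting graph is quasi-transitive and quasi-isometric to a tree.

Send a unit current between two terminals of a root cell. Every other cell is attached to its parent through an *entry pair*. Let $Z$ be the free resistance across this pair in the network formed by the cell and its descendants. Each of the other five pairs has conductance $1/8+1/(Z+2)$, and these five form a balanced Wheatstone bridge. Passing to the limit from truncations at finite depth gives

$$\frac1Z=\frac28+\frac1{Z+2},\qquad\text{so } Z=2.$$

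A voltage $v$ across an entry pair puts $v/2$ across four other pairs. It thus puts $v/4$ across the entry pairs of four children. The sum of the absolute entry voltages is therefore the same positive number in every generation. Each cell contributes at least its absolute entry voltage to $R_1$, so $R_1=\infty$.

## 5 Conclusion

On vertex-transitive graphs of bounded degree, $R_1$ stays within a constant factor of the shortest path distance exactly when the width is bounded. Otherwise the excess is unbounded, and no linear choice of flows removes it. Tori and butterflies show that the width alone cannot locate the stretch more precisely than Theorem 3.4 does. We have not found a finer invariant that determines its order, nor decided which tree-like infinite graphs have finite $R_1$.

## Supplementary Material

In Supplements A–C, $G$ is finite and vertex-transitive. We put

$$h=3^J,\qquad r_j=(3^j-1)/2,\qquad V_j=V(r_j).$$

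Then $r_{j+1}=r_j+3^j$, and balls of radius $r_j$ are disjoint when their centres are at least $3^j$ apart. Every edge orbit covers all nodes, so it has at least $n/2=m/\Delta$ edges.

### A Forks and Width

**Lemma A.1.** *(a) $V_{j+1}\ge4V_j$ if $j<J$. (b) $V_{j+1}\ge3V_j$ if $D\ge2\cdot3^j$. (c) $V(r)\le(2r+1)W$ for every integer $r\ge0$.*

*Proof.* For (a), place balls of radius $r_j$ at the four nodes of a fork of size $3^j$. For (b), place them at the ends and the midpoint of a geodesic of length $2\cdot3^j$. For (c), a geodesic of length $D$ carries at least $D/(2r+1)$ centres of disjoint balls of radius $r$. □

The *tube* of a geodesic is the set of nodes at distance less than $h$ from it.

**Lemma A.2.** *If a path starts in the tube of a geodesic $\gamma$ and leaves it, then its first node outside the tube is at distance less than $2h$ from an end of $\gamma$.*

*Proof.* That node $x$ is at distance exactly $h$ from $\gamma$. Let $z\in\gamma$ be nearest to $x$. If $z$ were at distance at least $h$ from both ends, then $x$ and the two nodes of $\gamma$ at distance $h$ from $z$ would give a fork of size $h$. □

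Suppose that $D\ge100h$. Fix a node $o$ and write $|x|=d(o,x)$. By transitivity, there is a geodesic $\gamma(t)$, $|t|\le\lfloor D/2\rfloor$, with $\gamma(0)=o$.

**Lemma A.3.** *If $3h\le|x|\le D/4$, there is a unique sign $\sigma(x)$ with $d(x,\gamma(\sigma(x)|x|))<2h$. Adjacent nodes in this range have the same sign.*

*Proof.* A geodesic from $o$ to $x$ stays at distance at least $2h$ from the ends of $\gamma$. By Lemma A.2, $d(x,\gamma(t))<h$ for some $t$. Then $\big||t|-|x|\big|<h$, so the sign of $t$ has the required property. Opposite signs at equal or adjacent nodes $x,x'$ would give $6h\le|x|+|x'|<4h+1$, which is impossible. □

**Lemma A.4.** *For any $D$, there are two geodesics such that every node is within distance $100h$ of one of them.*

*Proof.* This is trivial if $D<100h$. Otherwise, for each $x$ with $|x|\ge12h$, choose a geodesic $\gamma_x$ from $o$ to $x$. Divide these nodes into two classes according to $\sigma(\gamma_x(6h))$. In each nonempty class, take a node $x$ with $|x|$ maximal.

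Let $y$ be in the class of $x$. There is a path of length less than $4h$ from $\gamma_x(6h)$ to $\gamma_y(6h)$. Its nodes $z$ satisfy $4h<|z|<8h$, so it stays in the tube of $\gamma_x$ by Lemma A.2.

Continue along $\gamma_y$ to $y$. Either $y$ lies in that tube, or we meet a node $z\in\gamma_y$ with $d(z,x)<2h$. In the second case $|z|>|x|-2h\ge|y|-2h$, so $d(y,x)<4h$. Finally, the nodes in neither class are within $12h$ of $o$. □

*Proof of Lemma 3.7.* Lemma A.1 gives $4^J\le V_J\le3^JW$. Lemma A.4 gives $n\le2(D+1)V(100h)\le4D\,V(100h)$. □

We need two further consequences. First, $h\le W^4$, because $(4/3)^4>3$. Second,

$$V(r)\ge Wr/808\qquad\text{for }101h\le r\le D. \tag{2}$$

To see this, put $r'=\lfloor r/101\rfloor$ and place centres at spacing $r'$ along the two geodesics. There are at most $4D/r'$ centres, and their balls of radius $100h+r'\le r$ cover $X$.

### B Proof of Theorem 3.6

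We may assume $J\ge1$. Fix a geodesic $\gamma$ of length $3^{J-1}$. Choosing a uniform edge of $\gamma$ and applying a uniform automorphism gives one probability distribution on $E$. Choosing a uniform orbit and then a uniform edge in it gives another. Let $\omega$ be their sum. It has total mass 2 and is constant on orbits, so $\omega_e\le2\Delta/m$. Put $M(A)=\sum_{e\in\partial A}\omega_e$.

For $0\le i<J$, divide $\gamma$ into consecutive pieces of length $3^i$. A *dipole* is the pair of ends of a uniform piece, moved by a uniform automorphism. Each end is uniform on $X$. Take $N_i=\lceil n/(4V_i)\rceil$ independent dipoles $(x_k,y_k)$ and independent fair signs $\varepsilon_k$, and set

$$\mu_i=\frac1{N_i3^i}\sum_{k=1}^{N_i}\varepsilon_k(\delta_{x_k}-\delta_{y_k}).$$

**Lemma B.1.** $\mathbb E\|\mu_i\|_{TC}\ge1/8$.

*Proof.* Call $k$ *isolated* if no end of another dipole lies in $B(x_k,r_i)$. This fails with probability at most $2(N_i-1)V_i/n\le1/2$. Let $a=(r_i+1)/2\ge3^i/4$ and

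$$\phi=\sum_{k\text{ isolated}}\varepsilon_k\,\big(a-d(x_k,\cdot)\big)_+ .$$

The centres are at least $2a$ apart, so the summands have disjoint supports. If adjacent nodes $v,v'$ lie in the supports of different summands $k,l$, then

$$|\phi(v)-\phi(v')|\le2a-d(x_k,v)-d(x_l,v')\le1 .$$

The same bound is clear on all other edges. The $k$-th summand vanishes at every dipole end except $x_k$. Hence $\mu_i(\phi)$ is $a/(N_i3^i)$ times the number of isolated indices, and its mean is at least $1/8$. □

**Lemma B.2.** *For every $A\subseteq X$,* $\ \sum_{i<J}\mathbb E|\mu_i(A)|\le C\log(2q)\,M(A)$.

*Proof.* Both sides are unchanged by complementation, so assume $1\le|A|\le n/2$. Write $M=M(A)$ and $g_i=V_i/3^i$.

Let $p_i$ be the probability that a dipole has exactly one end in $A$. Then $p_i\le2|A|/n$. A union bound over the edges of the piece gives $p_i\le3^iM$. The triangle inequality and the second moment give

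$$\mathbb E\Big|\sum_k\varepsilon_k\big(1_A(x_k)-1_A(y_k)\big)\Big|\le\min\{N_ip_i,\sqrt{N_ip_i}\}.$$

Therefore

$$\mathbb E|\mu_i(A)|\le\min\Big\{M,\ \frac{2|A|}{n3^i},\ \sqrt{\frac{4Mg_i}{n}}\Big\}. \tag{3}$$

Let $j\ge1$ be least with $V_j\ge2|A|$. Choose $x$ uniformly in $X$, and $y$ uniformly in $B(x,r_j)$. The event $x\in A$, $y\notin A$ has probability at least $|A|/(2n)$.

The same pair can be obtained by joining a fixed node $o$ to a uniform node of $B(o,r_j)$ by a geodesic, and then applying a uniform automorphism. Each edge of the geodesic lands in $\partial A$ with probability at most $qM$. So $|A|/(2n)\le r_jqM$, and

$$|A|/3^j\le nqM. \tag{4}$$

Put $j'=\min(j,J)$. We claim that

$$g_i\le18\,(3/4)^{j'-i}\,|A|/3^j\qquad\text{for } i<j'. \tag{5}$$

If $j\le J$, this follows from Lemma A.1(a) and $g_{j-1}<6|A|/3^j$.

If $j>J$, Lemma A.1(a) gives $g_i\le(3/4)^{J-i}g_J$. For $k\le j-3$ we have $V_{k+2}<2|A|\le n$, so $D>r_{k+2}\ge2\cdot3^k$. Lemma A.1(b) then gives $g_k\le g_{k+1}$. Thus $g_J\le g_{\max(J,j-2)}\le18|A|/3^j$, which proves (5).

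Use the third bound of (3) when $i<j'$, and the second when $j'\le i<J$. In the latter case $j'=j$. With (4) and (5), we get

$$\mathbb E|\mu_i(A)|\le M\min\{1,\ 9q\,(3/4)^{|i-j'|/2}\}.$$

The sum over $i$ is at most $CM\log(2q)$. □

For $u:X\to\mathbb R$ and a demand $\mu$, we have

$$\mu(u)=\int_{\mathbb R}\mu(\{u>t\})\,dt,\qquad \int_{\mathbb R} M(\{u>t\})\,dt=\sum_e\omega_e|\nabla u(e)|.$$

So Lemma B.2 gives $\sum_i\mathbb E|\mu_i(u)|\le C\log(2q)\sum_e\omega_e|\nabla u(e)|$. Every coordinate of $T$ has the form $\mu\mapsto\mu(u)$. Summing over the coordinates and using Lemma B.1,

$$\frac J8\le\sum_{i<J}\mathbb E\|T\mu_i\|_1\le C\log(2q)\sum_e\omega_e\|Tb_e\|_1 .$$

The two claims follow from $\sum_e\omega_e=2$ and $\omega_e\le2\Delta/m$. □

For routing along a spanning tree of a grid, a logarithmic bound of this kind goes back to Alon et al. (1995).

### C Proof of the Upper Bound in Theorem 3.4

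Since $R_1(e)$ is constant on orbits, and each orbit has at least $m/\Delta$ edges, it suffices to prove

$$\sum_{e,f}|\Pi_{ef}|\le Cm\log(3W). \tag{6}$$

We use the following theorem of Gurel-Gurevich et al. (2026), also stated as Lemma 3 of Goranci et al. (2026). *In a connected network with $N$ nodes, conductances $c_e>0$ and Laplacian $L_c$, the matrix with entries $\sqrt{c_ec_f}\,|b_e^TL_c^+b_f|$ has spectral norm at most $2\log N$.*

Let $S\subseteq E$ be a nonempty set of edges whose ends form a set of $N$ nodes. The Schur complement of $L$ onto these nodes preserves $b_e^TL^+b_f$ for $e,f\in S$, and has conductances $c_e\ge1$ on $S$. Hence

$$\sum_{e,f\in S}|\Pi_{ef}|\le2|S|\log N. \tag{7}$$

Set

$$P=4h\Delta V(2h),\qquad Q=(P+1)(2h+1),\qquad \ell=\lceil10^4\Delta WQ^2\rceil .$$

We have $h\le W^4$, $\Delta\le3W$ and $V(2h)\le5hW$, so $\log\ell\le C\log(3W)$. If $D\le\ell$, then $n\le W\ell$, and (7) with $S=E$ proves (6).

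Assume from now on that $D>\ell$. Use the notation of Lemma A.3, and put $|e|=\min(|e^-|,|e^+|)$. For $3h\le k\le D/4-1$, the edges between levels $k$ and $k+1$ split by sign into sets $F_k^+$ and $F_k^-$. Together these have at most $2\Delta V(2h)$ edges.

Let $\mu$ be a demand supported in $B(o,k_0)$, where $3h\le k_0\le D/8$. Put

$$u=L^+\mu,\qquad \mathcal E_k=\sum_{|e|\ge k}\nabla u(e)^2,\qquad \operatorname{osc}u=\max u-\min u.$$

By conservation of flow and Lemma A.3, the outward flow through $F_k^+$ has the same value $\Phi$ for all $k_0\le k\le D/4-1$. The outward flow through $F_k^-$ is $-\Phi$. The number $\Phi$ is linear in $\mu$.

**Lemma C.1.** *For $k_0\le k\le D/4$,* $\ \mathcal E_k\le2e^{-(k-k_0)/Q}\|\nabla u\|_2^2+|\Phi|\operatorname{osc}u$.

*Proof.* Take $k$ with $k_0+h\le k\le D/4-h-1$, and let $a_\pm=u(\gamma(\pm(k+1)))$. Sum the identity $u(x)Lu(x)=0$ over $|x|\ge k+1$. Writing $x$ for the outer end of an edge $yx$, we obtain

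$$\mathcal E_{k+1}=\sum_\pm\ \sum_{yx\in F_k^\pm}\big(u(x)-a_\pm\big)\big(u(y)-u(x)\big)+\Phi\,(a_+-a_-).$$

Each such $x$ is joined to $\gamma(\pm(k+1))$ by a path of length less than $2h$. The edges of this path, and $yx$ itself, satisfy $k-h\le|e|\le k+h$. Each term of the double sum is thus at most $2h(\mathcal E_{k-h}-\mathcal E_{k+h+1})$. Since $\mathcal E_{k+h+1}\le\mathcal E_{k+1}$, rearranging gives

$$\mathcal E_{k+h+1}\le\frac P{P+1}\,\mathcal E_{k-h}+\frac1{P+1}\,|\Phi|\operatorname{osc}u .$$

Iterate in steps of $2h+1$, starting from $\mathcal E_{k_0}\le\|\nabla u\|_2^2$. The last incomplete step costs a factor of at most $e^{1/(P+1)}\le2$. □

Write $d(e,f)=d(e^-,f^-)$ and $H(r)=\sum_{d(e,f)\ge r}\Pi_{ef}^2$.

**Lemma C.2.** *For $\ell\le r\le D$,*

$$H(r)\le m\big(6e^{-r/(9Q)}+20Q/D\big)\qquad\text{and}\qquad H(r)\le\frac{Cn}{Wr}.$$

*Proof.* Let $k=\lfloor r/8\rfloor$, so that $k\le D/8$ and $k-1\ge r/9\ge101h$.

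For the first bound, fix $e$ and take $o=e^-$, $\mu=b_e$ and $k_0=3h\le Q$. By the maximum principle, $\operatorname{osc}u=\|\nabla u\|_2^2=\Pi_{ee}\le1$. Lemma C.1 gives

$$\mathcal E_i\le6e^{-i/Q}+|\Phi|\qquad(3h\le i\le D/4).$$

Each $F_i^+$ carries energy at least $\Phi^2/P$, and there are at least $D/10$ integers $i$ in $[D/8,\,D/4-1]$. Hence

$$\frac{\Phi^2D}{10P}\le6e^{-D/(8Q)}+|\Phi|\le\frac1D+|\Phi|,$$

where the last step uses $D>10^4Q^2$. It follows that $|\Phi|\le20Q/D$. Every $f$ with $d(e,f)\ge r$ has $|f|\ge k$, so summing the bound on $\mathcal E_k$ over $e$ proves the first claim.

For the second bound, fix $o$. Consider the block of $\Pi$ with columns $|e|<k$ and rows $|f|\ge2k$. Its operator norm is at most 1. A vector $\xi$ on these columns defines a demand $\nabla^T\xi$ supported in $B(o,k)$, with electrical flow $\Pi\xi$.

On the subspace where $\Phi=0$, Lemma C.1 bounds the squared norm of the block by $2e^{-k/Q}$. Choose an orthonormal basis with all but at most one vector in this subspace. Then

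$$\sum_{|e|<k,\ |f|\ge2k}\Pi_{ef}^2\le1+2\Delta V(k)e^{-k/Q}\le1+\frac{12\Delta WQ^2}{k}\le2 .$$

Now sum over $o$. A pair with $d(e,f)\ge r$ is counted for every $o\in B(e^-,k-1)$. So $H(r)\le2n/V(k-1)$, and (2) finishes the proof. □

Let $\Sigma(r)$ be the sum of $|\Pi_{ef}|$ over pairs with $r\le d(e,f)<2r$. There are at most $5m\Delta Wr$ such pairs. The Cauchy–Schwarz inequality, Lemma C.2 and the choice of $\ell$ give, for $\ell\le r\le D$,

$$\Sigma(r)\le m\Big(\frac\ell r+\sqrt{\frac{\ell r}D}\Big)\qquad\text{and}\qquad\Sigma(r)\le Cm .$$

Sum over $r=\ell,2\ell,4\ell,\dots$. By the first bound, the terms with $r\le D/\ell$ total at most $Cm$. At most $1+\log_2\ell$ terms remain, and the second bound applies to each. So the pairs with $d(e,f)\ge\ell$ contribute at most $Cm\log(3W)$.

For the other pairs, apply (7) to the sets $S_o=\{e:e^-\in B(o,2\ell)\}$. A pair with $d(e,f)<\ell$ lies in $S_o\times S_o$ for at least $V(\ell)$ nodes $o$, and $\sum_o|S_o|=mV(2\ell)$. By (2) and Lemma A.1(c), these pairs contribute at most

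$$2m\,\frac{V(2\ell)}{V(\ell)}\log V(2\ell+1)\le Cm\log(3W).$$

This proves (6). □

### D Proof of Theorem 3.9

Here $\Pi$ is the orthogonal projection of $\ell^2(E)$ onto the orthogonal complement of the finite cycles. The free current from $s$ to $t$ is $\Pi\chi$, where $\chi$ is the unit flow along any path from $s$ to $t$. Pairing it with the gradient of the finitely supported function $(d(s,t)-d(s,\cdot))_+$ gives $R_1\ge d$.

Since $\Pi1_e$ is orthogonal to all cycles, it equals $\nabla u_e$ for some function $u_e$. The symmetry of $\Pi$ gives

$$R_1(s,t)=\sum_e|u_e(s)-u_e(t)| .$$

A *cut* is an unordered partition of $X$ into two sets. Let $\nu$ be the image of counting measure times Lebesgue measure under the map sending $(e,\tau)$ to the cut determined by $\{u_e>\tau\}$. Changing $u_e$ by a sign or a constant does not change $\nu$, so $\nu$ is invariant under automorphisms. We have

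$$\nu(\text{cuts separating } s,t)=R_1(s,t),\qquad \int|\partial\{u_e>\tau\}|\,d\tau=R_1(e)<\infty .$$

By the second identity, almost every cut has finitely many edges.

There are finitely many edge orbits, so $K=\max_eR_1(e)$ is finite. Call a cut *narrow* if the ends of its edges form a set of diameter at most $\ell$. The cuts through a given edge have finite measure. We can therefore choose an integer $\ell\ge1$ such that, for every edge, the cuts through it that are not narrow have measure at most $1/2$. Summing along a geodesic,

$$\nu(\text{narrow cuts separating } s,t)\ge R_1(s,t)-\tfrac12d(s,t)\ge\tfrac12d(s,t). \tag{8}$$

Fix an integer $a>2K\ell$. Let $z$ be a node on a geodesic from $x$ to $y$. We show that every path from $x$ to $y$ passes within $a+\ell$ of $z$. This is clear if $z$ is within $a$ of $x$ or $y$.

Otherwise, let $[s,t]$ be the segment of the geodesic of length $2a$ centred at $z$. By (8), the narrow cuts separating $s$ and $t$ have measure at least $a$. Those containing one of the first $\ell$ or last $\ell$ edges of $[s,t]$ have measure at most $2K\ell<a$. So some narrow cut separates $s$ and $t$ and avoids these edges.

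This cut contains an edge in the middle part of $[s,t]$. Being narrow, it contains no edge of the geodesic outside $[s,t]$. It therefore separates $x$ from $y$. Every path between them uses one of its edges, all of which lie within $a+\ell$ of $z$.

Manning (2005, Theorem 4.6) shows that a geodesic space is quasi-isometric to a tree if, for some constant $\delta$, every two points have a midpoint that every path between them passes within $\delta$ of. We have verified this for nodes. Including the interior points of edges changes $\delta$ by a bounded amount. □

### E Proof of Theorem 4.1

By symmetry, consider an edge from $s=(\eta,0)$ to $t=(\eta',1)$. We decompose the random walk according to its range, as is standard for lamplighter graphs.

Run the walk with generator $-L$ from $s$ or $t$. Its level, lifted to $\mathbb Z$, starts at $x\in\{0,1\}$ and jumps in each direction at rate 2. Each jump replaces the bit that it crosses by a fair coin. Stop when the range of the level first has length $N$.

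Let $u_s$ and $u_t$ be the expected occupation times, and $\pi_s$ and $\pi_t$ the laws of the final node. Then $Lu_s=\delta_s-\pi_s$, and likewise for $t$. Hence

$$R_1(s,t)\le\|\nabla(u_s-u_t)\|_1+\|I_2(\pi_s-\pi_t)\|_1 . \tag{9}$$

Let $[a,b]\ni x$ have length $k=b-a\ge1$. By gambler's ruin, the range first becomes $[a,b]$ with the walk at $b$ with probability $\frac{b-x}{k(k+1)}$. It does so with the walk at $a$ with probability $\frac{x-a}{k(k+1)}$.

For $k=N$, each of the $N+1$ possible ranges thus has probability $1/(N+1)$, and all bits have been resampled. It follows that $\pi_s-\pi_t=(U_0-U_1)/(N+1)$, where $U_y$ is uniform on level $y$. The electrical flow of $U_0-U_1$ is the flow across one edge of the $N$-cycle, spread evenly over the butterfly. Its $\ell^1$ norm is less than 2, so the last term of (9) is at most 1.

For $1\le k<N$, the expected time spent at level $y\in[a,b]$ while the range equals $[a,b]$ is

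$$g_{a,b}(x,y)=\frac{(b-x)(y-a+1)+(x-a)(b-y+1)}{2k(k+1)(k+2)} .$$

This uses the Green function of the interval, which is $\frac{y-a+1}{2(k+2)}$ from $b$ and $\frac{b-y+1}{2(k+2)}$ from $a$. For $k=0$ the expected time is $1/4$. In all cases $g_{a,b}$ is affine in $y$, and

$$0\le g_{a,b}\le\frac1{2(k+2)},\qquad |g_{a,b}(0,y)-g_{a,b}(1,y)|\le\frac1{2(k+1)(k+2)}, \tag{10}$$

the second bound holding when $[a,b]$ contains both 0 and 1.

Given the range $[a,b]$ and the level $y$, the walk is uniform on the nodes of that level that agree with the starting word outside bits $a,\dots,b-1$. Call this law $U_{a,b,y}$. It is the same for the two starting nodes when $[a,b]$ contains 0 and 1. Each of $u_s,u_t$ is the sum of $g_{a,b}(x,y)U_{a,b,y}$ over its possible ranges and levels.

Each node has two edges to each neighbouring level. So, for an affine function $\alpha$ on $[a,b]$,

$$\Big\|\nabla\sum_{y=a}^b\alpha(y)U_{a,b,y}\Big\|_1\le2\Big(|\alpha(a)|+\sum_{y=a}^{b-1}|\alpha(y+1)-\alpha(y)|+|\alpha(b)|\Big)\le8\max|\alpha| .$$

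Among the intervals of length $k$, exactly $k$ contain both 0 and 1, and two contain just one of them. By (10),

$$\|\nabla(u_s-u_t)\|_1\le\sum_{k=0}^{N-1}8\Big(\frac{k}{2(k+1)(k+2)}+\frac1{k+2}\Big)\le\sum_{k=0}^{N-1}\frac{12}{k+2}\le12\log(N+1).$$

Together with (9), this proves the theorem. □
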